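# Identification and Specification Testing in Nonparametric Instrumental Quantile Regression with a Binary Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental quantile regression with continuous regressors is usually studied one quantile at a time, and then it needs continuous instruments. This paper shows that the quantile restrictions are much stronger when taken together. For almost every design, one binary instrument globally identifies a smooth nonseparable structural function of $d$ continuous regressors, without any first-stage equation. If the effect of the instrument on the joint density is a Matérn-type field of regularity $r\ge d/2$, identification holds in classes with more than $r+d/2+1$ derivatives and fails in classes with fewer. We construct a specification test and a confidence set that are valid in finite samples for every design. Under additional smoothness, the associated estimator attains the minimax rate, which is polynomial, without knowledge of $r$. The test detects invalid instruments, and also failures of scalar heterogeneity when the instrument is valid.

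*Keywords:* Nonseparable model, binary instrument, generic identification, specification test, minimax rate.

## 1 Introduction

Many credible instruments, such as lotteries and randomized offers, take two values. The regressors that they shift are often continuous, and the effects of these regressors differ across individuals. A standard model for such effects is

$$Y=\varphi(Z,V),\tag{1.1}$$

where $Z\in\mathcal Z=[0,1]^d$ is endogenous, $V$ is an unobserved scalar, and

* *(a.1)* $V$ is independent of the instrument $W$,
* *(a.2)* $v\mapsto\varphi(z,v)$ is strictly increasing,
* *(a.3)* $\int_{\mathcal Z}\varphi(z,v)\,dz=v$.

Condition *(a.3)* is a normalization that labels individuals by their average potential outcome. For continuously distributed $V$, the functions $\varphi_q=\varphi(\cdot,F_V^{-1}(q))$ satisfy

$$\mathbb P(Y\le\varphi_q(Z)\mid W)=q,\qquad 0<q<1.\tag{1.2}$$

If $W$ is binary, (1.2) gives two scalar equations for each unknown function $\varphi_q$. This count suggests that $\varphi$ is far from identified and that the model has no overidentifying restrictions. We show that both conclusions are false for typical designs.

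Identification from (1.2) was studied by Chernozhukov and Hansen (2005), Chernozhukov, Imbens and Newey (2007), and Chen, Chernozhukov, Lee and Newey (2014). Estimators were developed by Horowitz and Lee (2007) and Chen and Pouzo (2012). The rank and completeness conditions in this literature concern a fixed quantile, and they cannot hold for a binary instrument and a continuous regressor. Ai, Chen and Wu (2026) obtain adaptive tests at a fixed quantile under partial identification. Our starting point is Breunig (2020), who tests model (1.1) through the whole continuum of restrictions (1.2). He assumes identification and a continuous instrument. We ask what the continuum delivers when both assumptions are dropped.

Existing results for binary instruments add structure. Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify $\varphi$ from a first-stage equation that is monotone in a scalar error. Gunsilius (2023) treats multivariate triangular systems, and Ishihara (2021) derives bounds. Chernozhukov, Fernández-Val, Han and Wüthrich (2024) restrict a copula. Dunker et al. (2014) and Loh (2019) use full independence in the separable model $Y=g(Z)+V$.

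Loh's result, that a binary instrument identifies $g$ on a topologically generic set of densities, is the closest to ours. Under separability, however, all quantiles restrict the same function $g$. In (1.1) each quantile brings a new unknown function, and only smoothness links them.

We show that this link suffices when the structural function is smooth enough relative to the design. Theorem 2.1 gives the threshold for Gaussian laws on designs, and Corollary 2.2 gives a topological version. Theorem 3.2 determines the minimax rate, which is

$$n^{-s/(2s+(d+1)(2r+d-1))}$$

for sufficiently large structural smoothness $s$ and design regularity $r$. Propositions 3.3 and 3.4 show that the model is overidentified and that our test has power.

Genericity arguments for identification go back to Andrews (2017) and Chen et al. (2014). The principle that a smooth coefficient cannot cancel a rough signal is familiar from Norris-type lemmas in stochastic analysis (Hairer and Pillai, 2013). We combine small-ball bounds and chaining in the spirit of Gordon (1988), and our lower bound uses the entropy method of Yang and Barron (1999).

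Section 2 treats identification. Section 3 introduces the test and derives rates and power. Section 4 concludes, and the appendix contains the proofs.

## 2 Identification

### 2.1 Assumptions and notation

Let $W\in\{0,1\}$ with $p=\mathbb P(W=1)\in(0,1)$. A richer instrument can be replaced by the indicator of an event. A *design* is a pair $f=(f_0,f_1)$ of bounded densities of $(Z,V)$ given $W=0$ and $W=1$. Its *contrast* is $D=f_1-f_0$. Writing $\bar k(v)=\int_{\mathcal Z}k(z,v)\,dz$, condition *(a.1)* reads $\bar D=0$.

Let $\|\cdot\|_{C^s}$ be the Hölder norm of van der Vaart and Wellner (1996, Section 2.7.1). For $s>1$ and $L\ge1$ define

$$\mathcal G(s,L)=\{\phi:\mathcal Z\times\mathbb R\to\mathbb R:\ \|\phi(z,v)-v\|_{C^s}\le L,\ \partial_v\phi\ge1/L\},$$

$$\mathcal B(s,L)=\{\phi\in\mathcal G(s,L):\bar\phi(v)=v\},\qquad \mathcal B(s)=\textstyle\bigcup_L\mathcal B(s,L).$$

The residual $V_\phi$ solves $Y=\phi(Z,V_\phi)$. We call $\phi$ *compatible* if $V_\phi$ is independent of $W$, so the compatible functions form the identified set. With $\|\cdot\|_Z$ the Lebesgue $L^2$ norm on $\mathcal Z$, let

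$$\rho(\phi,\varphi)=\sup_{0\le v\le1}\|\phi(\cdot,v)-\varphi(\cdot,v)\|_Z .$$

In the leading case $V$ takes values in $[0,1]$. Then $\rho(\phi,\varphi)=0$ implies that $V_\phi=V$ and that all quantile and individual effects agree.

To give a meaning to "almost every design", fix $r>0$ and put

$$\gamma=r+d/2,\qquad \sigma=\gamma+1/2 .$$

Let $H^\sigma$ be the $L^2$ Sobolev space on $\mathcal Z\times\mathbb R$, with norm $\|\cdot\|_\sigma$. Let $\mathcal K$ be the set of $C^\infty$ functions supported in $\mathcal Z\times(0,1)$, and let $\mathcal K_0=\{k\in\mathcal K:\bar k=0\}$. Let $\Pi$ be a centered Gaussian law on the continuous functions that vanish outside a fixed bounded set. Its Cameron–Martin space is denoted by $\mathbb H$ (Bogachev, 1998).

**Assumption 1.** There is a constant $A$ such that (i) $\mathbb H\subset H^\sigma$ and $\|k\|_\sigma\le A\|k\|_{\mathbb H}$ on $\mathbb H$, and (ii) $\mathcal K_0\subset\mathbb H$ and $\|k\|_{\mathbb H}\le A\|k\|_\sigma$ on $\mathcal K_0$.

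**Assumption 2.** $\bar D=0$ for $\Pi$-almost every $D$.

Assumption 1 bounds the roughness of the contrast from above and from below. Assumption 2 is validity of the instrument. Neither restricts the smoothness of $f_0$. The law $\Pi$ only serves to measure sets of designs, and the econometrician does not know it.

**Example 2.1.** Let $(k_j)$ be an orthonormal basis of the closure of $\mathcal K_0$ in $H^\sigma$, and let $D=\sum_j\xi_jk_j$ with independent standard normal $\xi_j$. This is the Matérn field of regularity $r$, conditioned to vanish for $v\notin(0,1)$ and to satisfy *(a.1)*. Its paths lie in $C^{r'}$ for every $r'<r$, and both assumptions hold. If $f_*$ is any density on $[0,1]^{d+1}$ that is bounded above and away from zero, then $f_*\mp xD/2$ is a design for small $x>0$. The choice of $f_*$ allows any pattern of endogeneity. □

### 2.2 The identification threshold

**Theorem 2.1.** *Let Assumption 1 hold and let $s>1$. For $\Pi$-almost every $D$, the following statements hold for all $\varphi\in\mathcal B(s)$ and all designs whose contrast is a nonzero multiple of $D$.*

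*(i) If $s>1+\max(\gamma,d)$, every compatible $\phi\in\mathcal B(s)$ equals $\varphi$ on $\mathcal Z\times[0,1]$.*

*(ii) If $s<1+\gamma$ and Assumption 2 holds, there are $L$ and compatible $\phi_j\in\mathcal B(s,L)$ with $0<\rho(\phi_j,\varphi)\to0$.*

For $r\ge d/2$ the threshold is thus $s=r+d/2+1$. Part (i) is global. It needs no known bound on $\varphi$ and no source or tangential cone condition.

The threshold has an informal explanation. A rival function defines a family of graphs in the $(z,v)$-space, and it is compatible if $D$ integrates to zero below each of them. As a function of the index of the graph, this integral has $r+1+d/2$ derivatives: $r$ from the field, one from integration in $v$, and $d/2$ from averaging over $z$. A rougher rival can follow these fluctuations and cancel them. The work in part (i) is to show that no smoother rival can, even one chosen after seeing $D$.

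The next result involves no probability law on designs. For $\nu\in\{0,1,\dots,\infty\}$, let $\mathcal D^\nu$ be the closure of $\mathcal K_0$ in $C^\nu$. A set is *residual* if it contains a countable intersection of open dense sets.

**Corollary 2.2.** *Let $V$ take values in $[0,1]$.*

*(i) If $\nu<\infty$ and $s>1+\max(\nu+d/2,d)$, the conclusion of Theorem 2.1 (i) holds for a residual set of contrasts in $\mathcal D^\nu$.*

*(ii) For a residual set of contrasts in $\mathcal D^\infty$, it holds with $\mathcal B(s)$ replaced by the class of real-analytic $\phi$ that satisfy (a.3), $\partial_v\phi>0$ and $\phi(z,\mathbb R)=\mathbb R$.*

**Remark 2.1.** Identification is generic but not universal. The proof of Theorem 2.1 (ii) also applies to any fixed $C^s$ contrast with $\bar D=0$ that does not vanish identically on $\mathcal Z\times(0,1)$. Designs that fail to identify are therefore dense, and inference should remain valid for them. □

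## 3 The test statistic and its properties

### 3.1 Definition of the test statistic

We observe $n$ independent copies of $(Y,Z,W)$ and consider

$$H_0:\ \text{some }\phi\in\mathcal B(s,L)\text{ is compatible.}$$

A *cell* is an interval $J_{jk}=((k-1)2^{-j},k2^{-j}]$. Let $n_J(\phi)$ be the number of residuals $V_{\phi,i}$ in the cell $J$, and let $\bar W$ be the sample mean of $W$. With $0/0=0$ and $l_n=\lceil\log_2n\rceil$, define

$$\chi_J(\phi)=\frac{\big(\sum_i(W_i-\bar W)1\{V_{\phi,i}\in J\}\big)^2}{n_J(\phi)},\qquad S_n(\phi)=\max_{1\le j\le l_n}\ \max_{k\in\mathbb Z}\ \sum_{k'=k+1}^{k+l_n}\chi_{J_{jk'}}(\phi).$$

For a level $\alpha\in[1/n,1)$ put

$$c_n=\log\big(n\,l_n^2\,2^{l_n/2}/\alpha\big),\qquad \mathcal C_n=\{\phi\in\mathcal B(s,L):S_n(\phi)\le c_n\}.$$

We reject $H_0$ if $\mathcal C_n$ is empty. The estimator $\widehat\varphi_n$ is any minimizer of $S_n$ over $\mathcal B(s,L)$. One exists because $S_n$ takes finitely many values.

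The statistic of Breunig (2020) integrates squared violations of (1.2) over $q$. Here the information lies in differences between neighboring quantiles, so we examine increments at all scales. For estimation through independence of residuals see Brown and Wegkamp (2002). For finite-sample test inversion in quantile models see Chernozhukov, Hansen and Jansson (2009).

**Proposition 3.1.** *For every $n\ge2$ and every distribution, each compatible $\phi\in\mathcal B(s,L)$ belongs to $\mathcal C_n$ with probability at least $1-\alpha$. In particular, the test has level $\alpha$.*

### 3.2 Rate of convergence

For an event $E$ let

$$\mathbf P_{\varphi,\Pi}(E)=\int\sup_f\mathbb P_{\varphi,f}(E)\,d\Pi(D).$$

The supremum runs over designs with $f_0,f_1\le L$ and contrast $D$, and it is zero if there is no such design. Outer probabilities and integrals are used where needed. We impose

$$s>\max\{2d+1,\ (1+1/d)\gamma\},\tag{3.1}$$

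which implies $s>\gamma+3/2$, and we put

$$\delta_n=n^{-s/(2s+(d+1)(2\gamma-1))}.$$

**Theorem 3.2.** *Let (3.1) hold. The suprema below run over $\varphi\in\mathcal B(s,L)$ and all $\Pi$ that satisfy Assumptions 1 and 2 with given $r$ and $A$.*

*(i) There is a constant $C$ such that the event $E_n$, that $\rho(\phi,\varphi)>C\delta_n$ for some $\phi\in\mathcal C_n\cup\{\widehat\varphi_n\}$, satisfies*

$$\sup_{\varphi,\Pi}\mathbf P_{\varphi,\Pi}(E_n)\to0 .$$

*Moreover, $\sup_f\mathbb P_{\varphi,f}(E_n)\to0$ for $\Pi$-almost every $D$.*

*(ii) Let $\gamma>1$, $L\ge3$, and let $A$ be sufficiently large. There is $c>0$ such that, with the infimum over all estimators,*

$$\liminf_{n\to\infty}\ \inf_{\widetilde\varphi}\ \sup_{\varphi,\Pi}\mathbf P_{\varphi,\Pi}\big(\rho(\widetilde\varphi,\varphi)\ge c\delta_n\big)\ge1/4 .$$

The condition $\gamma>1$ is automatic for $d\ge2$. The estimator and the confidence set adapt to $r$ without a logarithmic loss. For example, $d=1$, $r=1$ and $s=4$ give $\delta_n=n^{-1/3}$. As $s$ grows, the exponent approaches $1/2$.

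### 3.3 Power against fixed and local alternatives

Consistency is informative only if plausible departures from the model actually violate $H_0$. We describe an invalid instrument as follows.

**Assumption 3.** For some $\tau\in(0,1]$ we have $\mathcal K\subset\mathbb H$ and $\|k\|_{\mathbb H}\le(A/\tau)\|k\|_\sigma$ on $\mathcal K$.

Assumptions 1 and 3 hold for $D+\tau X$, where $D$ is the field of Example 2.1 and $X$ is an independent field built in the same way from $\mathcal K$. Thus $\tau$ measures the violation of *(a.1)*.

**Proposition 3.3.**

*(i) If $(Y,Z)$ has a bounded density and $H_0$ fails, the test rejects with probability tending to one.*

*(ii) Let Assumptions 1 and 3 hold, $s>1+\max(\gamma,d)$, and $\varphi\in\mathcal B(s)$. For almost every $D$, no function in $\mathcal B(s)$ is compatible.*

*(iii) Let $Y=\varphi_T(Z,V)$ with a nondegenerate latent type $T\in\{1,2\}$, where $(T,V)$ is independent of $W$. Let $s>\max(\gamma+3/2,d+1)$, $\varphi_1,\varphi_2\in\mathcal B(s)$ and $\rho(\varphi_1,\varphi_2)>0$. If the contrasts of the two types are independent draws from laws satisfying Assumptions 1 and 2, then almost surely no function in $\mathcal B(s)$ is compatible.*

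In part (iii) the instrument is valid, and only the scalar monotone structure fails. A binary instrument can therefore refute that structure, and no enlargement of the radius $L$ restores it.

**Proposition 3.4.** *Let (3.1) hold. There is a constant $C$ such that, if $\Pi_n$ satisfies Assumptions 1 and 3 with fixed $A$ and $\tau_n\ge C\delta_n^{1-(d+1)/s}$, then*

$$\sup_{\varphi\in\mathcal B(s,L)}\mathbf P_{\varphi,\Pi_n}(\mathcal C_n\neq\emptyset)\to0 .$$

## 4 Conclusion

A continuum of quantiles can take the place of a continuum of instrument values. When the structural function is sufficiently smooth relative to the design, one binary instrument generically identifies the nonseparable model, permits estimation at a polynomial rate, and leaves restrictions to test.

Some questions remain open. Theorem 2.1 does not cover $1+\gamma\le s\le1+\max(\gamma,d)$, which is a single point when $r\ge d/2$. The minimax rate is established only under (3.1) and $\gamma>1$, and we do not claim that the rate in Proposition 3.4 is optimal. We have not studied the computation of $\widehat\varphi_n$.

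## A Appendix

Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d,r,s,A,L,p$. We write $a\sim b$ if $ca\le b\le Ca$. A number is *dyadic* if it is a power of two, and $|\cdot|$ is the Euclidean norm.

For $\varphi,\phi\in\mathcal B(s,L)$ define $g$ by $\phi(z,t)=\varphi(z,g(z,t))$, and let $\mathcal G^*$ be the set of all such $g$. Put

$$h=g-t,\qquad g_t=g(\cdot,t),\qquad h_t=h(\cdot,t),\qquad \Delta(g)=\sup_{0\le t\le1}\|h_t\|_Z .$$

By the chain rule and the inverse function theorem, there is $\Lambda\ge1$ such that $\mathcal G^*\subset\mathcal G(s,\Lambda)$ and all these $g$ and $h$ are $\Lambda$-Lipschitz for the maximum norm.

The mean value theorem gives $\phi-\varphi=\vartheta h$ with $1/L\le\vartheta\le1+L$. By *(a.3)* we have $\int\vartheta h\,dz=0$, so $|\bar h|\int\vartheta\,dz=|\int\vartheta(h-\bar h)\,dz|$. Consequently,

$$\Delta(g)\sim\rho(\phi,\varphi),\qquad h_t\text{ has a zero},\qquad\|h_t-\bar h(t)\|_Z\ge c\|h_t\|_Z.\tag{A.1}$$

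For continuous $k$ with bounded support let

$$F_g^k(t)=\int_{\mathcal Z}\int_{-\infty}^{g(z,t)}k(z,v)\,dv\,dz.$$

Write $F_g=F_g^D$, and $F_g(J)=F_g(t')-F_g(t)$ for $J=(t,t']$. Then

$$F_g(J)=\mathbb P(V_\phi\in J\mid W=1)-\mathbb P(V_\phi\in J\mid W=0),$$

and $\phi$ is compatible if and only if $F_g\equiv0$. The main estimates are the lower bounds on $F_g$ in Lemmas A.4 and A.5.

We use two standard facts. First, a $C^\beta$ ball on $\mathcal Z$ has sup-norm entropy at most $C\eta^{-d/\beta}$ at radius $\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Second, for $s>\sigma+1$ and $g\in\mathcal G(s,\Lambda)$, the operator $U_gk(z,t)=k(z,g(z,t))\,\partial_tg(z,t)$ satisfies

$$\|U_gk\|_\sigma\sim\|k\|_\sigma.\tag{A.2}$$

Indeed, composition with $g$ is bounded on $L^2$ and on $H^{\lceil\sigma\rceil}$, and hence on $H^\sigma$ by interpolation. Functions in $C^\beta$ with $\beta>\sigma$ are multipliers of $H^\sigma$ (Triebel, 1983, Section 2.8.2). The inverse of $U_g$ has the same form.

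### A.1 Proofs of Section 2

**Proof of Theorem 2.1 (i).** Fix $L$ and $\delta_0>0$, and let $\varepsilon\to0$ in Lemma A.4. For almost every $D$ with $\|D\|_\infty\le L$ we obtain

$$\inf\{\|F_g\|_\infty:\ g\in\mathcal G^*,\ \Delta(g)\ge\delta_0\}>0.\tag{A.3}$$

Take the union of the null sets over integer values of $L$ and $1/\delta_0$. Outside it, $F_g\equiv0$ implies $\Delta(g)=0$. Rescaling $D$ does not affect this implication. □

**Proof of Theorem 2.1 (ii).** Let $e_j(z)=\cos(j\pi z_1)$ and

$$H(a,b,t)=\int_{\mathcal Z}\int_{-\infty}^{t+ae_1(z)+be_2(z)}D(z,v)\,dv\,dz.$$

We first show that $H$ is almost surely locally $C^{s'}$ for every $s'<\gamma+1$. Fix an integer $j>\gamma+1$. For $u\in H^\sigma(\mathbb R)$, the $j$-th difference with step $x$ of an antiderivative of $u$ is bounded by

$$C\int\min(1,|x\xi|)^j\,|\xi|^{-1}|\hat u(\xi)|\,d\xi\le C|x|^{\gamma+1}\|u\|_{H^\sigma},$$

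by the Cauchy–Schwarz inequality. The upper limit in $H$ is linear in $(a,b,t)$. By Assumption 1 (i), the $j$-th difference of $H$ with step $x\in\mathbb R^3$ is therefore Gaussian with standard deviation at most $C|x|^{\gamma+1}$.

By Fubini's theorem, $H$ almost surely lies locally in the Besov space $B^{s''}_{q,q}$ for all $s''<\gamma+1$ and $q<\infty$. This space embeds in $C^{s'}$ for $s'<s''-3/q$, which proves the claim.

Assumption 2 gives $H(0,0,t)=0$. By Assumption 1 (ii), $\partial_bH(0,0,1/2)=\int D(z,1/2)e_2(z)\,dz$ is a nondegenerate Gaussian variable, so it is almost surely nonzero. The implicit function theorem yields a $C^s$ function $B$ near $(0,1/2)$ with $H(a,B(a,t),t)=0$ and $B(0,t)=0$.

Let $\psi\ne0$ be smooth and supported close to $1/2$. For small $x\neq0$ put

$$g_x(z,t)=t+x\psi(t)e_1(z)+B(x\psi(t),t)\,e_2(z),$$

with $g_x=t$ off the support of $\psi$. Then $F_{g_x}\equiv0$. As $x\to0$, the function $g_x-t$ stays bounded in $C^s$ and tends to zero in $C^1$.

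Let $\mu_x(t)=\int\varphi(z,g_x(z,t))\,dz$ and $\phi_x(z,v)=\varphi(z,g_x(z,\mu_x^{-1}(v)))$. These functions are compatible, lie in a common $\mathcal B(s,L)$, and converge uniformly to $\varphi$. If $\rho(\phi_x,\varphi)=0$, then $g_x(z,t)=\mu_x(t)$ on $\mathcal Z\times[0,1]$. This is impossible because $1,e_1,e_2$ are linearly independent. □

**Proof of Corollary 2.2.** (i) Let $O(s,L,\delta_0)$ be the set of contrasts that satisfy (A.3). It is open in the sup norm. Choose $r>\nu$ with $s>1+\gamma$, and let $D$ be as in Example 2.1. Shrinking the support in $v$, mollifying and recentering shows that $D\in\mathcal D^\nu$ almost surely.

For $k\in\mathcal K_0$ and $x>0$, the laws of $k+xD$ and $xD$ are equivalent by the Cameron–Martin theorem. Hence $k+xD\in O(s,L,\delta_0)$ almost surely. Letting $x\to0$ shows that this set is dense. Now intersect over integer values of $L$ and $1/\delta_0$.

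(ii) The residuals of $\varphi$ and of a given rival lie in some interval $[-j,j]$. Let $\zeta_j$ be a fixed smooth cutoff with values in $[0,1]$ that equals one there. Replace each of the two functions $\phi$ by

$$\phi(z,0)+\int_0^v\big(\zeta_j(u)\,\partial_u\phi(z,u)+1-\zeta_j(u)\big)\,du.$$

This preserves *(a.3)* and the residuals. By analyticity, there is an integer $i$ such that both original functions satisfy $|\partial^\beta\phi|\le i^{|\beta|+1}\beta!$ and $\partial_v\phi\ge1/i$ on the support of $\zeta_j$.

The modified pair thus lies in one of countably many classes $\mathcal A_{ij}$. For every $s$, each class is contained in some $\mathcal B(s,L)$. The set of contrasts that satisfy (A.3) for pairs from $\mathcal A_{ij}$ is open in the sup norm. By part (i) it is dense in every $\mathcal D^\nu$ with finite $\nu$, and hence in $\mathcal D^\infty$. Intersect over $i$, $j$ and $1/\delta_0$. □

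### A.2 Proofs of Section 3

**Proof of Proposition 3.1.** Condition on the residuals of a compatible $\phi$. The $W_i$ remain independent Bernoulli variables. A sum of $l_n$ terms $\chi_J$ equals $|\xi|^2$, where $\xi\in\mathbb R^{l_n}$ is the image of $(W_i-p)_i$ under a matrix of norm at most one.

Hoeffding's lemma gives $\mathbb E\exp(a'\xi)\le\exp(|a|^2/8)$. Integrating over $a\sim\mathcal N(0,2I)$ yields $\mathbb E\exp|\xi|^2\le2^{l_n/2}$. At most $nl_n^2$ of the sums involve a nonempty cell. Markov's inequality and a union bound finish the proof. □

**Proof of Theorem 3.2 (i).** It suffices to treat $\mathcal C_n$ for $\alpha=1/n$. This is the largest of the sets, it contains $\widehat\varphi_n$ with probability at least $1-1/n$, and $c_n\le C\log n$.

Fix a small dyadic $\delta_0$, and then a small dyadic $\varepsilon_0$. We may suppose that $D$ satisfies the conclusion of Lemma A.4 for $(\delta_0,\varepsilon_0)$ and that of Lemma A.5 (ii) for all dyadic $\delta\le\delta_0$. This discards $\Pi$-probability at most $3\delta_0$. Let $\ell_\delta$ and $\varepsilon_\delta$ be as in Lemma A.5.

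*Step 1: sampling error.* For a function or constant $u$ let

$$\mathbb G_n(u)=n^{-1/2}\sum_i\Big((W_i-p)1\{V_i\le u(Z_i)\}-\mathbb E\big[(W-p)1\{V\le u(Z)\}\big]\Big),$$

and let $\mathbb G_n(J)=\mathbb G_n(t')-\mathbb G_n(t)$ for $J=(t,t']$. We claim that the following hold for all dyadic $\delta\in[\delta_n,\delta_0]$, except with probability $\pi(\delta_0)+o(1)$, where $\pi(\delta_0)\to0$ as $\delta_0\to0$.

* (a) $|\mathbb G_n(g_t)-\mathbb G_n(t)|\le\varepsilon_\delta^{1/2}$ whenever $\Delta(g)\le2\delta$ and $t\in[0,1]$.
* (b) $\sum_{J\subset I}\mathbb G_n(J)^2\le C\ell_\delta$ for each cell $I\subset[0,1]$ of length $\ell_\delta$, the sum being over cells of length $\varepsilon_\delta$.
* (c) Each cell of length $\varepsilon_\delta$ in $[-1,2]$ contains at most $2Ln\varepsilon_\delta$ of the $V_i$, and $|\bar W-p|\le(n\varepsilon_\delta)^{-1/2}$.

Note that $\delta\ge n^{-1/2}$ and $\varepsilon_\delta\ge cn^{-1/3}$ in this range.

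For (a) we use Lemma 3.4.2 of van der Vaart and Wellner (1996). For a uniformly bounded class with second moments at most $x^2$ and bracketing integral $\mathcal J$ up to $x$, it bounds the expected supremum by $C\mathcal J(1+\mathcal J/(x^2\sqrt n))$. Here $x^2=C\delta$. Since the densities are bounded, sup-norm covers of radius $y^2$ give brackets of size $Cy$, so the bracketing entropy is at most $Cy^{-2d/s}$.

The expected supremum is therefore at most $C\delta^{(1-d/s)/2}$. Hence (a) fails with probability at most $C\delta^{(s-2d-1)/(2s)}$, which is summable over dyadic $\delta$. The same lemma gives $\mathbb G_n(g_t)=O_p(1)$ uniformly over $g\in\mathcal G^*$ and $t\in[0,1]$.

For (b), $R=\sqrt n\,|(\mathbb G_n(J))_{J\subset I}|$ is the norm of a sum of independent centered vectors. Each has norm at most 2 and variance at most $L\varepsilon_\delta$ in every direction. Talagrand's inequality (Bousquet, 2002) gives

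$$\mathbb P\big(R>2\mathbb ER+C\sqrt{n\varepsilon_\delta x}+Cx\big)\le e^{-x},$$

and $\mathbb ER\le\sqrt{Ln\ell_\delta}$. Take $x=\ell_\delta/\varepsilon_\delta\sim\delta^{-d/s}$, which is at most $\sqrt{n\ell_\delta}$, and sum over $I$ and $\delta$. Statement (c) follows from the inequalities of Bernstein and Chebyshev.

*Step 2: distant functions.* If $\Delta(g)\ge\delta_0$, Lemma A.4 provides a cell of length $\varepsilon_0$ on which $|F_g(J)|$ exceeds a fixed positive number. Uniformly over these $g$,

$$\chi_J(\phi)\ge n^{-1}\big(np(1-p)|F_g(J)|-O_p(\sqrt n)\big)_+^2 .$$

So with probability tending to one, no such $\phi$ belongs to $\mathcal C_n$.

*Step 3: nearby functions.* Let $\delta<\Delta(g)\le2\delta$ with dyadic $\delta\in[\delta_n,\delta_0]$. Take $I$ from Lemma A.5 (ii), and write $\varepsilon=\varepsilon_\delta$ and $N'=\ell_\delta/\varepsilon$. By Lemma A.5 (i) and (c), $n_J(\phi)\le6Ln\varepsilon$ for the cells $J\subset I$. By (a) and (c),

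$$\sum_i(W_i-\bar W)1\{V_{\phi,i}\in J\}=np(1-p)F_g(J)+\sqrt n\,\mathbb G_n(J)+O(\sqrt{n\varepsilon}).$$

Put $\kappa=2+(d+1)(2\gamma-1)/s$, so that $\delta_n=n^{-1/\kappa}$. Then (b) and (A.8) give

$$\sum_{J\subset I}\chi_J(\phi)\ge N'\big(cn\delta^2\varepsilon^{2\gamma-1}-C\big)\ge N'\big(c(\delta/\delta_n)^\kappa-C\big).$$

If $\phi\in\mathcal C_n$, the left side is at most $(1+N'/l_n)c_n\le C(N'+\log n)$. Also $N'(\delta/\delta_n)^\kappa\ge c\delta_n^{-d/s}$, which dominates $\log n$. For large $n$ the two bounds are incompatible once $\delta\ge C_1\delta_n$, where $C_1$ does not depend on $\delta_0$.

Let $n\to\infty$ and then $\delta_0\to0$, and use (A.1). This proves the uniform statement. By the Borel–Cantelli lemma, almost every $D$ with $\|D\|_\infty\le L$ has the properties supposed above for all small $\delta_0$, with a suitable $\varepsilon_0$. This proves the second statement. □

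**Proof of Theorem 3.2 (ii).** Let $M$ be the smallest dyadic number with $\eta:=M^{-s/(d+1)}\le\delta_n$. By the definition of $\delta_n$ and by (3.1),

$$n\eta^2M^{2-2\gamma}\le M,\qquad M^{-s}\le\eta M^{-\gamma}.\tag{A.4}$$

*Structural functions.* Let $1/b$ be the smallest even integer above $(C_2M)^{1/(d+1)}$, where $C_2\ge1$ is chosen below. Divide $\{(z,v)\in[0,1]^{d+1}:z_1\le1/2\}$ into cubes of side $b$ with corners $x_j$. Fix a nonzero smooth $\psi$ supported in $(0,1)^{d+1}$ with $\bar\psi=0$, and put

$$\varphi_\theta(z,v)=v+b^s\sum_j\theta_j\,\psi\big(((z,v)-x_j)/b\big),\qquad\theta_j\in\{0,1\}.$$

For small enough $\psi$ we have $\varphi_\theta\in\mathcal B(s,3)$, $|\partial_v\varphi_\theta-1|\le1/2$ and $|\varphi_\theta-v|\le\eta$. The Varshamov–Gilbert bound gives a set $\Theta$ with $\log|\Theta|\ge cC_2M$ whose functions are $cb^s$-separated in $L^2$, and hence in $\rho$.

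*Designs.* Let $a(z)$ be a smooth density supported in $\{z_1>1/2\}$. Let $X$ be the Gaussian field whose Cameron–Martin space is the closure of $\mathcal K$, with norm $A_0\|\cdot\|_\sigma$. Choose $A_0$ so large that $\Omega=\{(1+2\|a\|_\infty)\|X\|_\infty\le1/2\}$ has probability at least $1/2$. Define

$$G_\theta=\overline{U_{\varphi_\theta}X},\qquad D_\theta=U_{\varphi_\theta}X-a(z)G_\theta(v).$$

The map $X\mapsto D_\theta$ is bounded on $H^\sigma$ by (A.2). For $k\in\mathcal K_0$ it sends $U_{\varphi_\theta}^{-1}k\in\mathcal K$ to $k$. Hence the law $\Pi_\theta$ of $D_\theta$ satisfies Assumptions 1 and 2, with $A$ independent of $\theta$ and $n$.

On $\Omega$, take $f_0=\partial_v\varphi_\theta$ and $f_1=f_0+D_\theta$ on the unit cube. These are densities bounded by 3. The density of $(Z,Y)$ is $1$ given $W=0$, and it is $1+X(z,y)-a(z)G_\theta(y)\ge1/2$ given $W=1$. Put $u_\theta=G_\theta-\bar X$. Given $X$, the Kullback–Leibler divergence between the samples under $\theta$ and $\theta'$ is at most $Cn\|u_\theta-u_{\theta'}\|_{L^2}^2$.

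*Fourier coefficients.* The function $u_\theta$ is the derivative of $F^X_{\varphi_\theta}-F^X_{\mathrm{id}}$, which is supported in $(0,1)$. Apply Lemma A.1 with $N=1$ and $\varepsilon=1/(4K)$. At every point, the $m$-th difference of this function has second moment at most $C(\eta K^{-\gamma}+K^{-s})^2$.

Differencing multiplies the $j$-th Fourier coefficient of the periodic extension by $(e^{2\pi ij\varepsilon}-1)^m$. For $K\le j<2K$ this factor has modulus at least one. Let $u_{\theta j}$ be the Fourier coefficients of $u_\theta$, and note that $u_{\theta0}=0$. Parseval's identity and (A.4) give

$$n\,\mathbb E\Big[\sum_{K\le j<2K}|u_{\theta j}|^2\,\Big|\,\Omega\Big]\le\begin{cases}CM(M/K)^{2s-2},&K\le M,\\ CM(M/K)^{2\gamma-2},&K\ge M.\end{cases}\tag{A.5}$$

*Information.* Condition on $\Omega$, and draw $\theta$ uniformly from $\Theta$, independently of $X$. Let $\Xi$ collect the integer parts of the real and imaginary parts of $\sqrt n\,u_{\theta j}$ for $1\le j<M$. An integer variable with second moment $\mu$ has entropy at most $\frac12\log(2\pi e(\mu+1/12))$. By (A.5) and Jensen's inequality, the entropy of $\Xi$ is at most

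$$C\sum_{\text{dyadic }1\le K<M}K\log(2M/K)\le CM.$$

Let $\theta'$ be a conditionally independent copy of $\theta$ given $(X,\Xi)$. By convexity, the mutual information between $\theta$ and the sample, given $(X,\Xi)$, is at most

$$Cn\,\mathbb E\|u_\theta-u_{\theta'}\|_{L^2}^2\le CM+Cn\,\mathbb E\sum_{j\ge M}|u_{\theta j}|^2\le CM,$$

where the last step uses $\gamma>1$. So the sample and $X$ together carry information at most $CM$ about $\theta$, with $C$ independent of $C_2$.

For large $C_2$, Fano's inequality shows that every estimator of $\theta$ errs with conditional probability at least $1/2$. Since $\mathbb P(\Omega)\ge1/2$ and $b^s\sim\delta_n$, the result follows. □

**Proof of Proposition 3.3.** (i) The set $\mathcal B(s,L)$ is compact under locally uniform convergence. For each cell, the map $\phi\mapsto\mathrm{Cov}(W,1\{V_\phi\in J\})$ is continuous. If $H_0$ fails, these maps have no common zero. By compactness, the largest absolute value among finitely many of them is bounded away from zero. The corresponding classes of indicators have finite bracketing numbers. The uniform law of large numbers therefore shows that $n^{-1}\min_\phi S_n(\phi)$ is bounded away from zero with probability tending to one.

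(ii) By Theorem 2.1 (i), a compatible function equals $\varphi$ on $\mathcal Z\times[0,1]$. This forces $\bar D(1/2)=0$, which is a null event under Assumption 3.

(iii) Let $\pi_1=\mathbb P(T=1)$, and define $g$ by $\varphi_1(z,t)=\varphi_2(z,g(z,t))$. The contrast of $(Z,V_{\varphi_1})$ is $\pi_1D_1+(1-\pi_1)U_gD_2$. Its law satisfies Assumption 1 (i) by (A.2), and it satisfies Assumption 1 (ii) through the first summand. By Theorem 2.1 (i), a compatible function equals $\varphi_1$ on $\mathcal Z\times[0,1]$. By symmetry it also equals $\varphi_2$ there, which is a contradiction. □

**Proof of Proposition 3.4.** Steps 1–3 in the proof of Theorem 3.2 (i) do not use Assumption 2. Let $\delta$ be the smallest dyadic number above $C_1\delta_n$. Those steps exclude all $\phi$ with $\Delta(g)>\delta$. For large $C$ we have $\tau_n\ge\delta/\varepsilon_\delta$. Lemma A.5 (iii) then extends (A.8), and with it Step 3, to all $g$ with $\Delta(g)\le2\delta$. □

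### A.3 Technical assertions

In this subsection $s>1+\max(\gamma,d)$ and Assumption 1 holds. Let $m=2\lceil s\rceil$, $0<\varepsilon\le1/2$ and $\nabla u(t)=u(t+\varepsilon)-u(t)$. For $\varepsilon$-separated points $t_1,\dots,t_N$ define

$$T_gk=\big(\nabla^mF_g^k(t_i)\big)_{i\le N}\in\mathbb R^N.$$

**Lemma A.1.** *Let $g,g'\in\mathcal G(s,\Lambda)$ satisfy $|g-g'|\le\eta$ at all points $(z,t_i+j\varepsilon)$ with $0\le j\le m$. There is a linear map $R$, continuous in the sup norm, such that*

$$|(T_g-T_{g'}-R)k|\le C\sqrt N\,\varepsilon^s\|k\|_\infty,\qquad|Rk|\le C\eta\,\varepsilon^\gamma\|k\|_\sigma.$$

*Proof.* Let $\psi=\tilde g(z,\cdot)$ for some $\tilde g\in\mathcal G(s,\Lambda)$ and $z\in\mathcal Z$. We first show that, for $u\in H^\sigma(\mathbb R)$ and $s\le j\le m$,

$$\big|\big(\nabla^j(u\circ\psi)(t_i)\big)_i\big|\le C\varepsilon^\gamma\|u\|_{H^\sigma}.\tag{A.6}$$

Assume $\|u\|_{H^\sigma}=1$, and split $u$ into dyadic frequency blocks $u_K$, $K=1,2,4,\dots$. The measure $\mu_K$ with density $\sum_{l\le j+1}K^{-2l}|u_K^{(l)}|^2$ has mass at most $CK^{-2\sigma}$. On an interval $E$ of length comparable to $1/K$, Sobolev's inequality gives $K^{-2l}|u_K^{(l)}|^2\le CK\mu_K(E)$ for $l\le j$.

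Let $K\varepsilon\le1$ and $E_i=\psi([t_i,t_i+j/K])$. Rescaling by $K$ and using the chain rule in $C^s$, we get

$$|\nabla^j(u_K\circ\psi)(t_i)|^2\le C(K\varepsilon)^{2s}K\mu_K(E_i).$$

A point belongs to at most $C/(K\varepsilon)$ of the $E_i$. So $u_K$ contributes at most $C(K\varepsilon)^{s-1/2}K^{-\gamma}$ to the left side of (A.6).

Let $K\varepsilon>1$. For fixed $l$, the points $\psi(t_i+l\varepsilon)$ are $1/(\Lambda K)$-separated. Bounding the terms of the difference separately gives a contribution of at most $CK^{-\gamma}$. Summing over $K$ proves (A.6), because $s-1/2>\gamma$.

Now put $e=g-g'$ and $g_x=g'+xe$, which lies in $\mathcal G(s,\Lambda)$ for $x\in[0,1]$. Then

$$F_g^k(t)-F_{g'}^k(t)=\int_0^1\!\!\int_{\mathcal Z}k(z,g_x(z,t))\,e(z,t)\,dz\,dx.$$

By the discrete Leibniz rule, the $m$-th difference of the integrand at $t_i$ is

$$\sum_{j=0}^m\binom mj\,\nabla^j\big[k(z,g_x(z,\cdot))\big](t_i)\ \nabla^{m-j}e(z,t_i+j\varepsilon).$$

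If $j<m/2$, then $m-j\ge s$, and the term is at most $C\|k\|_\infty\varepsilon^s$. Let $R$ collect the terms with $j\ge m/2$. Their last factor is at most $2^m\eta$. By (A.6) and Minkowski's inequality,

$$|Rk|\le C\eta\varepsilon^\gamma\int_{\mathcal Z}\|k(z,\cdot)\|_{H^\sigma}\,dz\le C\eta\varepsilon^\gamma\|k\|_\sigma.\qquad\square$$

From now on, $I\subset[0,1]$ is the closure of a cell of length $\ell$, and $\varepsilon\le\ell/(m+1)$ is dyadic. The *grid* consists of the multiples of $\varepsilon$ in $I$. We take

$$N=\Big\lfloor\frac{\ell}{(m+1)\varepsilon}\Big\rfloor,\qquad t_i=\min I+\varepsilon+(i-1)(m+1)\varepsilon .$$

Each entry of $T_gD$ is a fixed linear combination of increments of $F_g$ over $m$ cells, and different entries use different cells. Hence, summing over cells of length $\varepsilon$,

$$|T_gD|^2\le C\sum_{J\subset I}F_g(J)^2.\tag{A.7}$$

**Lemma A.2.** *There is $c_0>0$ with the following property. Let $0<\lambda\le1$ and $\mathcal G'\subset\mathcal G(s,\Lambda)$. Suppose that all eigenvalues of $\mathrm{Cov}(T_gD)$ are at least $\lambda^2\varepsilon^{2\gamma}$ for every $g\in\mathcal G'$, and that*

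$$\lambda^{-d/s}(1+\ell\lambda^{-1/s})\le c_0N,\qquad\varepsilon^{s-\gamma}\log(1/\varepsilon)\le c_0\lambda.$$

*Then*

$$\Pi\Big(\|D\|_\infty\le L,\ \inf_{g\in\mathcal G'}|T_gD|<c_0\lambda\varepsilon^\gamma\sqrt N\Big)\le2e^{-N}.$$

*Proof.* For $\eta\le1$, the entropy of $\mathcal G(s,\Lambda)$ in the sup norm on $\mathcal Z\times I$ is at most $C\eta^{-d/s}(1+\ell\eta^{-1/s})$. To see this, cut $I$ into intervals of length at most $\eta^{1/s}$ and expand $g$ in $t$ on each. The Taylor coefficient of order $j<s$ lies in a $C^{s-j}$ ball on $\mathcal Z$ and is needed to accuracy $\eta^{1-j/s}$. This costs entropy $C\eta^{-d/s}$.

Let $\eta_j=c_*2^{-j}\lambda$, and let $\mathcal N_j\subset\mathcal G'$ be minimal $\eta_j$-nets. Since $s>d+1$, we have $\log|\mathcal N_j|\le2^jN$ if $c_0$ is small relative to $c_*$.

For fixed $g$, the density of $T_gD$ is at most $(2\pi\lambda^2\varepsilon^{2\gamma})^{-N/2}$. A ball of radius $x$ in $\mathbb R^N$ has volume at most $(2\pi ex^2/N)^{N/2}$. Thus, except with probability $e^Ne^{-2N}$,

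$$\min_{g\in\mathcal N_0}|T_gD|\ge e^{-5/2}\lambda\varepsilon^\gamma\sqrt N.$$

For $j\ge1$ consider a pair in $\mathcal N_j\times\mathcal N_{j-1}$ at distance at most $3\eta_j$, and let $R$ be its map from Lemma A.1. By Assumption 1 (i), the covariance of the Gaussian vector $RD$ has norm at most $C\eta_j^2\varepsilon^{2\gamma}$. Gaussian concentration gives $|RD|\le C\eta_j\varepsilon^\gamma\sqrt{2^jN}$, except with probability $\exp(-3\cdot2^jN)$. A union bound over all pairs and all $j$ costs at most $e^{-N}$.

Given $g\in\mathcal G'$, pass through its nearest points in the successive nets, starting from $g_0\in\mathcal N_0$. Stop at the first $j$ with $\eta_j\le\varepsilon^s$. There are at most $C\log(1/\varepsilon)$ steps. By the definition of $F_g$, replacing the last net point by $g$ changes $T_gD$ by at most $CL\varepsilon^s\sqrt N$. Hence

$$|T_gD-T_{g_0}D|\le C\sqrt N\Big(\varepsilon^\gamma\sum_j2^{j/2}\eta_j+\varepsilon^s\log(1/\varepsilon)\Big)\le C(c_*+c_0)\lambda\varepsilon^\gamma\sqrt N.$$

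Choose $c_*$ small, and then $c_0$ small. □

We verify the covariance condition by constructing explicit directions. Call $k_1,\dots,k_N\in\mathcal K$ *probes of strength $\lambda$* for $g$ if

* they have disjoint supports,
* their Sobolev norms satisfy $\|k_i\|_j\le C\varepsilon^{1/2-j}$ for $j\in\{0,m\}$,
* $F_g^{k_i}(t_i)\ge\lambda$, and $F_g^{k_i}$ vanishes at all other grid points.

**Lemma A.3.** *If $g$ has probes of strength $\lambda$ in $\mathcal K_0$, all eigenvalues of $\mathrm{Cov}(T_gD)$ are at least $c\lambda^2\varepsilon^{2\gamma}$. Under Assumption 3, probes in $\mathcal K$ give the bound $c\tau^2\lambda^2\varepsilon^{2\gamma}$.*

*Proof.* For a unit vector $x$ let $k=\sum_ix_ik_i$. Then $x'T_gk\ge\lambda$, as $m$ is even. Disjointness and interpolation give $\|k\|_\sigma\le C\|k\|_0^{1-\sigma/m}\|k\|_m^{\sigma/m}\le C\varepsilon^{-\gamma}$. The standard deviation of $x'T_gD$ is at least $x'T_gk/\|k\|_{\mathbb H}$. Now apply Assumption 1 (ii) or Assumption 3. □

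Fix a smooth function $\omega$ that equals one on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. Our probes have the form $k_i=\partial_v\Psi_i$, so that $F_g^{k_i}(t)=\int\Psi_i(z,g(z,t))\,dz$.

**Lemma A.4.** *For each $\delta_0\in(0,1]$ there is $c>0$ such that, for all small dyadic $\varepsilon$, the following holds outside a set of $\Pi$-probability $e^{-c/\varepsilon}$. If $\|D\|_\infty\le L$, then for every $g\in\mathcal G^*$ with $\Delta(g)\ge\delta_0$ there is a cell $J\subset[0,1]$ of length $\varepsilon$ with $|F_g(J)|\ge c\varepsilon^{\gamma+1}$.*

*Proof.* Constants here may depend on $\delta_0$. Let $\beta=\delta_0/(2\Lambda)$, and fix a dyadic $\ell\le\beta/(4\Lambda)$. Since $h$ is $\Lambda$-Lipschitz, there are $t^*\in[\beta,1-\beta]$ and $z^1$ with $|h(z^1,t^*)|\ge\beta$. By (A.1) there is $z^0$ with $h(z^0,t^*)=0$.

Let $I$ contain $t^*$. Let $Q_0$ and $Q_1=Q_0+z^*$ be cubes of side $\ell$ in $\mathcal Z$ that contain $z^0$ and $z^1$. Then

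$$|g-t^*|\le\beta/4\ \text{ on }Q_0\times I,\qquad|g-t^*|\ge3\beta/4\ \text{ on }Q_1\times I.$$

Let $a$ be a translate of a fixed smooth density, supported in the interior of $Q_0$. Mollify $g_{t_i}$ to obtain $\tilde g_i$ with $|\tilde g_i-g_{t_i}|\le\varepsilon/(8\Lambda)$, whose derivatives of order $j\ge1$ are $O(\varepsilon^{1-j})$. Put

$$\Psi_i^0(z,v)=\varepsilon\,a(z)\,\omega\big(2\Lambda(v-\tilde g_i(z))/\varepsilon\big),\qquad\Psi_i(z,v)=\Psi_i^0(z,v)-\Psi_i^0(z-z^*,v).$$

For small $\varepsilon$, both terms are supported where $|v-t^*|<\beta/2$. The subtraction ensures that $k_i\in\mathcal K_0$. The subtracted term vanishes on the graph of $g_t$ for every $t\in I$.

Since $\partial_tg\ge1/\Lambda$, the supports are disjoint, and $F_g^{k_i}$ equals $\varepsilon$ at $t_i$ and zero at the other grid points. Derivatives of $k_i$ of order $j$ are $O(\varepsilon^{-j})$, and its support has volume $O(\varepsilon)$. So the $k_i$ are probes of strength $\varepsilon$.

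Group the functions $g$ by their interval $I$, and apply Lemma A.2 to each group with $\lambda=c\varepsilon$. Here $N\sim1/\varepsilon$. For small $\varepsilon$, the first condition of that lemma holds because $s>d+1$, and the second holds because $s>\gamma+1$. A union bound over the $1/\ell$ intervals and (A.7) give the result. □

**Lemma A.5.** *Let (3.1) hold. There are $c_1,c_2>0$ such that, with $\ell_\delta$ and $\varepsilon_\delta$ the largest dyadic numbers below $c_1\delta^{1/s}$ and $c_2\delta^{(d+1)/s}$, the following hold for all small $\delta$.*

*(i) If $g\in\mathcal G^*$ and $\Delta(g)\le2\delta$, then $|h|\le\varepsilon_\delta/4$ on $\mathcal Z\times[0,1]$.*

*(ii) Outside a set of $\Pi$-probability $\delta$, if $\|D\|_\infty\le L$, then for every $g\in\mathcal G^*$ with $\delta<\Delta(g)\le2\delta$ there is a cell $I\subset[0,1]$ of length $\ell_\delta$ whose subcells of length $\varepsilon_\delta$ satisfy*

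$$\sum_{J\subset I}F_g(J)^2\ge c\,(\ell_\delta/\varepsilon_\delta)\,\delta^2\varepsilon_\delta^{2\gamma}.\tag{A.8}$$

*(iii) Under Assumption 3 with $\tau\ge\delta/\varepsilon_\delta$, statement (ii) holds for all $g\in\mathcal G^*$ with $\Delta(g)\le2\delta$.*

*Proof.* Write $\ell=\ell_\delta$ and $\varepsilon=\varepsilon_\delta$. On a cube of side $x$, a function in a $C^s$ ball is within $Cx^s$ of its Taylor polynomial, and the gradients are within $Cx^{s-1}$. Apply this to $h_t$, and to the functions $t\mapsto\int h_ta\,dz$ with $\|a\|_Z=1$. Equivalence of norms on polynomials gives, for $\Delta(g)\le2\delta$ and $t\in[0,1]$,

$$\|\partial_th_t\|_Z+\|\partial_zh_t\|_Z\le C(\delta/x+x^{s-1}),\qquad\|h_t\|_\infty\le C(\delta x^{-d/2}+x^s).$$

Optimizing over $x$ yields the bounds $C\delta^{1-1/s}$ and $C\delta^{2s/(2s+d)}$. Since $s>2d+1$ implies $2s/(2s+d)>(d+1)/s$, part (i) follows.

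For (ii), choose $c_1$ small. The bound on $\partial_th_t$ then shows that $\|h_t\|_Z\ge\delta/2$ throughout some $I$ of length $\ell$. Project $h_{t_i}$ onto the span of the functions $\prod_j\cos(\pi n_jz_j)$ with $0<|(n_j)_j|\le1/\varepsilon$. The omitted high frequencies have norm at most $\varepsilon\|\partial_zh_{t_i}\|_Z=o(\delta)$. By (A.1), the projection has norm at least $c\delta$.

Let $a_i$ be the normalized projection. It has integral zero, it satisfies $\int a_ih_{t_i}\,dz\ge c\delta$, and its derivatives of order $j$ have $L^2$ norm at most $C\varepsilon^{-j}$. By part (i), the functions

$$\Psi_i(z,v)=(v-t_i)\,\omega\big((v-t_i)/\varepsilon\big)\,a_i(z)$$

give probes of strength $c\delta$ in $\mathcal K_0$.

For (iii), take any $I$ and $\Psi_i(z,v)=\varepsilon\,\omega((v-t_i)/\varepsilon)$. By part (i), these give probes of strength $\varepsilon$ in $\mathcal K$, and $\tau\varepsilon\ge\delta$.

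In both cases Lemma A.3 gives the covariance condition of Lemma A.2 with $\lambda=c\delta$, where $c$ does not depend on $c_2$. We have $N\ge c\,c_2^{-1}\delta^{-d/s}$, so the first condition of Lemma A.2 holds for small $c_2$. The second holds for small $\delta$, because $(d+1)(s-\gamma)>s$ by (3.1). A union bound over $I$ costs $2\ell^{-1}e^{-N}\le\delta$, and (A.7) yields (A.8). □
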